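\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\adversary}{\mathbb{A}}
\newcommand{\mechanism}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\tv}[2]{\left\lVert#1 - #2\right\rVert_{\textup{\tiny\textsf{TV}}}}

\begin{document}
\title{A Short Proof of Adaptive Generalization\\ with Correlated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
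\maketitle

\begin{abstract}
A differentially private mechanism that answers adaptive queries accurately on its sample is also accurate on the underlying distribution. Kontorovich, Sadigurschi and Stemmer showed that this remains true for correlated observations, at an additive cost proportional to their \emph{Gibbs dependence}. Their proof runs the mechanism on many independent samples and privately selects a run that overfits.

We give a direct proof that fits on about a page. Redrawing one coordinate of the sample yields an inequality between the tail probabilities of the generalization error at $t$ and at $t-\frac1n$, and the theorem follows by iterating it. The argument starts from the definitions and uses no auxiliary mechanism, posterior distribution or concentration inequality. It also halves the additional error, and removes the number of queries from the condition on the sample size.
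\end{abstract}

\section{Introduction}\label{sec:introduction}

An analyst who reuses a dataset, choosing each question after seeing the earlier answers, may end up describing the dataset rather than the population it came from. \citet{DFHPRR15} showed that this can be prevented by computing the answers with \emph{differential privacy}. Results of this kind, which turn accuracy on the sample into accuracy on the population, are known as \emph{transfer theorems}.

We work in the following model (the formal definitions are in Section~\ref{sec:preliminaries}).
\begin{enumerate}
\item A sample $S=(x_1,\dots,x_n)$ is drawn from a measure $\mu$ on $\X^n$, not necessarily a product measure, and handed to a mechanism $\mechanism$.
\item In each round $j=1,\dots,k$, an adversary $\adversary$, who has seen the earlier answers, submits a query $q_j:\X\to[0,1]$, and $\mechanism$ returns a number $a_j$.
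\end{enumerate}
Write $q(S)=\frac1n\sum_i q(x_i)$ and $q(\mu)=\E_{T\sim\mu}[q(T)]$. The mechanism is \emph{$(\alpha,\beta)$-empirically-accurate} if, except with probability $\beta$, every $a_j$ is within $\alpha$ of $q_j(S)$. It is \emph{$(\alpha,\beta)$-statistically-accurate} if the same holds with $q_j(\mu)$ in place of $q_j(S)$.

For i.i.d.\ observations, an asymptotically optimal transfer theorem was proved by \citet{BNSSSU16}. \citet{KSS22} extended it to correlated observations. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Our Contributions}\label{sec:contributions}

Correlations are measured as follows. Let $\mu_i$ be the law of the $i$th coordinate under $\mu$, and let $\mu_i(\cdot\mid x^{-i})$ be its conditional law when the other coordinates agree with $x$.

\begin{definition}[\citealp{KSS22}]\label{def:gibbs}
A probability measure $\mu$ on $\X^n$ has \emph{$\psi$-Gibbs dependence} if
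\[
\frac1n\sum_{i=1}^n\tv{\mu_i}{\mu_i(\cdot\mid x^{-i})}\le\psi\qquad\text{for every }x\in\X^n .
\]
\end{definition}

We prove the following statement.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\delta\ge0$. Suppose that $\mechanism$ is $(\eps,\delta)$-differentially private and $(\alpha,\beta)$-empirically-accurate for $k$ rounds on samples of size $n$. Then, for measures with $\psi$-Gibbs dependence, $\mechanism$ is
\[
\Big(\alpha+5\eps+\psi,\;\;\beta+\max\big\{\delta/\eps,\;e^{-\eps^2n}\big\}\Big)\text{-statistically-accurate.}
\]
\end{theorem}

\begin{remark}\label{rem:full}
The main theorem of \citet[Theorem~1.4]{KSS22} assumes in addition that $n\ge\log(2k\eps/\delta)/\eps^2$, and concludes $(\alpha+10\eps+2\psi,\,\beta+\delta/\eps)$-statistical-accuracy. It is contained in Theorem~\ref{thm:main}, since the maximum equals $\delta/\eps$ as soon as $n\ge\log(\eps/\delta)/\eps^2$.
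\end{remark}

The idea is as follows. The standard proof that a privately chosen query $h$ generalizes \emph{in expectation} redraws one coordinate of $S$ and swaps the old and new values. We carry the indicator of the event that $h$ overfits through this same computation. The swap moves $h(S)$ by at most $\frac1n$, so it only shifts the threshold in the indicator. For $p(t)=\Pr[h(S)-h(\mu)>\psi+t]$, the outcome is
\[
(1+t)\,p(t)\le e^{\eps}\,p\big(t-\tfrac1n\big)+\delta .
\]
If $\eps$ is small, $t\ge4\eps$ and $p(t)>\delta/\eps$, then lowering $t$ by $\frac1n$ multiplies $p$ by at least $e^\eps$. There is room for $\eps n$ such steps between $5\eps$ and $4\eps$, and $p$ never exceeds $1$. Hence $p(5\eps)\le\max\{\delta/\eps,e^{-\eps^2n}\}$.

\subsection{Comparison to earlier proofs}

\begin{enumerate}
\item The proof of \citet{KSS22}, which is the only earlier proof of their theorem that we know, uses the \emph{monitor argument} of \citet{NS15} and \citet{BNSSSU16}. It first establishes an expectation bound for private algorithms that act on $T$ independent samples. It then builds such an algorithm, which runs the interaction $T=\eps/\delta$ times and selects an overfitting query with the exponential mechanism. A composition theorem and the privacy and utility guarantees of that mechanism then lead to a contradiction. Our Lemma~\ref{lem:recursion} takes about as much work as the case $T=1$ of the expectation bound, and a few lines of iteration replace the entire amplification step.

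\item For i.i.d.\ data, the simplest proof that we know of a high probability transfer theorem with $\delta>0$ is that of \citet{JLNRSS20}. It avoids the monitor by passing to the posterior distribution of the sample given the transcript. It needs a resampling lemma and two separate tail bounds, which compare the posterior means with the answers and with the true values. The conclusion is $(\alpha+e^\eps-1+c+2d,\;\beta/c+\delta/d)$-statistical-accuracy for all $c,d>0$. This has no term depending on $n$, but at error $\alpha+O(\eps)$ it has $\Omega(\beta/\eps)$ in place of $\beta$. It therefore does not give the statement in Remark~\ref{rem:full}, even for $\psi=0$. Jung et al.\ avoid this loss when $\delta=0$, and note that extending that argument costs a factor of $n$ in $\delta$. Our proof has one tail bound, does not use the posterior, and incurs neither loss.
\end{enumerate}

\subsection{Other related works}

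Several ingredients of our proof are borrowed. The redraw-and-swap argument for expectations is folklore \citep[see][]{DFHPRR15}. Redrawing from the conditional law and paying $\psi$ for it is taken from \citet{KSS22}. The resulting pair of samples is one step of the Gibbs sampler, an exchangeable pair that \citet{Cha07} used to prove concentration inequalities. The reduction from $k$ queries to the one with the worst answer is due to \citet{BNSSSU16}.

Bounding a tail by iterating a one-step inequality is also a known device. \citet[Lemma~2.1]{AB15} use it for random variables with a bounded size bias coupling. Within differential privacy, the closest argument that we know is in the work of \citet[Section~3]{MMC24} on privacy auditing. They consider an adversary who guesses the coordinates of a uniformly random string over a finite alphabet, relate the probabilities of $i$ and of $i-1$ correct guesses, and propagate this relation numerically. Lemma~\ref{lem:recursion} can be viewed as an analogue for arbitrary bounded queries and dependent data, in a form that can be solved by hand. Earlier, \citet{SNJ23} obtained generalization bounds with good constants for i.i.d.\ data, through a reduction to uniform bits and comparison with a binomial distribution.

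For a different approach to correlated data, which restricts the queries rather than the measure, see \citet{BF16} and \citet{RCS25}.

\section{Preliminaries}\label{sec:preliminaries}

Logarithms are natural. All functions and algorithms are measurable, $h(z)$ is jointly measurable in the output query $h$ and the point $z$, and the conditional laws in Definition~\ref{def:gibbs} are regular conditional distributions. The total variation distance is $\tv{\nu}{\nu'}=\sup_A\abs{\nu(A)-\nu'(A)}$. A function $f$ with values in $[0,1]$ satisfies $\int f\,d\nu=\int_0^1\nu(f>u)\,du$, and therefore
\begin{equation}\label{eq:tv}
\int f\,d\nu\le\int f\,d\nu'+\tv{\nu}{\nu'} .
\end{equation}

\subsection{Preliminaries from differential privacy}

Two tuples in $\X^n$ are \emph{neighbors} if they differ in at most one coordinate.

\begin{definition}[\citealp{DMNS06}]
A randomized algorithm $\alg:\X^n\to\Y$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\alg(x)\in A]\le e^\eps\Pr[\alg(x')\in A]+\delta$ for all neighbors $x,x'$ and all measurable $A\subseteq\Y$.
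\end{definition}

Applying a fixed function to the output preserves this property, as one sees by taking preimages. Also, integrating the definition over the sets $\{f>u\}$ shows that for all neighbors $x,x'$ and all $f:\Y\to[0,1]$,
\begin{equation}\label{eq:dp}
\E[f(\alg(x))]\le e^\eps\,\E[f(\alg(x'))]+\delta .
\end{equation}

\subsection{Preliminaries on adaptive data analysis}

The \emph{transcript} of the interaction in Section~\ref{sec:introduction} is $(q_1,a_1,\dots,q_k,a_k)$. The adversary may be randomized and may know $\mu$, but it sees $S$ only through the answers. As usual, $\mechanism$ is called $(\eps,\delta)$-differentially private if, for every adversary, the randomized map from $S$ to the transcript is $(\eps,\delta)$-differentially private.

\begin{definition}[Accuracy]
Fix $n$ and $k$. A mechanism is \emph{$(\alpha,\beta)$-empirically-accurate} if, for every adversary and every fixed $S\in\X^n$,
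\[
\Pr\Big[\max_{j\in[k]}\abs{a_j-q_j(S)}>\alpha\Big]\le\beta .
\]
It is \emph{$(\alpha,\beta)$-statistically-accurate} for measures with $\psi$-Gibbs dependence if, for every adversary and every such measure $\mu$,
\[
\Pr_{S\sim\mu}\Big[\max_{j\in[k]}\abs{a_j-q_j(\mu)}>\alpha\Big]\le\beta .
\]
Both probabilities include the coins of the mechanism and of the adversary.
\end{definition}

\section{Adaptive Generalization via a Tail Recursion}\label{sec:proof}

We first treat a single query and one direction of deviation. Let $\mu$ have $\psi$-Gibbs dependence, and let $\alg$ be an $(\eps,\delta)$-differentially private algorithm that maps a tuple in $\X^n$ to a query $h:\X\to[0,1]$. For $t\in\R$ define
\[
p(t)=\Pr_{S\sim\mu,\;h\sim\alg(S)}\big[h(S)-h(\mu)>\psi+t\big].
\]

\begin{lemma}[Tail recursion]\label{lem:recursion}
For every $t\in\R$,
\[
(1+t)\,p(t)\le e^{\eps}\,p\big(t-\tfrac1n\big)+\delta .
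\]
\end{lemma}

\begin{proof}
Draw $S=(x_1,\dots,x_n)\sim\mu$, an independent uniform index $i\in[n]$, and then $z\sim\mu_i(\cdot\mid S^{-i})$. Let $S'$ be $S$ with $x_i$ replaced by $z$. Given $i$ and $S^{-i}$, the points $x_i$ and $z$ are i.i.d., so $(i,S,S')$ and $(i,S',S)$ have the same law. Using fresh coins, draw $h\sim\alg(S)$ and $h'\sim\alg(S')$.

For a tuple $T$ and a query $g$, let $B_t(T,g)$ be the indicator of $g(T)-g(\mu)>\psi+t$. Then
\begin{align}
\E\big[h(S)\,B_t(S,h)\big]
&=\E\big[h(x_i)\,B_t(S,h)\big]
&&\text{($i$ is independent of $(S,h)$)}\notag\\
&\le e^\eps\,\E\big[h'(x_i)\,B_t(S,h')\big]+\delta
&&\text{(by \eqref{eq:dp}, for fixed $i,S,S'$)}\notag\\
&=e^\eps\,\E\big[h(z)\,B_t(S',h)\big]+\delta
&&\text{(swap $S$ and $S'$)}\notag\\
&\le e^\eps\,\E\big[h(z)\,B_{t-1/n}(S,h)\big]+\delta
&&\text{(as $h(S)\ge h(S')-\tfrac1n$).}\label{eq:swap}
\end{align}
Given $S$, the pair $(i,z)$ is independent of $h$. Thus, by \eqref{eq:tv} and Definition~\ref{def:gibbs},
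\begin{equation}\label{eq:gibbs}
\E[h(z)\mid S,h]
=\frac1n\sum_{\ell=1}^n\int h\,d\mu_\ell(\cdot\mid S^{-\ell})
\le\frac1n\sum_{\ell=1}^n\int h\,d\mu_\ell+\psi
=h(\mu)+\psi .
\end{equation}
In particular, $h(S)-\E[h(z)\mid S,h]>t$ whenever $B_t(S,h)=1$. Using this and then \eqref{eq:swap},
\begin{align*}
t\,p(t)
&\le\E\big[(h(S)-h(z))\,B_t(S,h)\big]\\
&\le\E\Big[h(z)\,\big(e^\eps B_{t-1/n}(S,h)-B_t(S,h)\big)\Big]+\delta\\
&\le e^\eps\,p\big(t-\tfrac1n\big)-p(t)+\delta .
\end{align*}
The last step holds because $h(z)\le1$ and $e^\eps B_{t-1/n}-B_t\ge0$.
\end{proof}

Iterating the lemma bounds the tail. Only the case $\gamma=\eps$ is needed for Theorem~\ref{thm:main}.

\begin{theorem}[Tail bound for one query]\label{thm:tail}
Let $\gamma>0$ and $\tau=e^{\eps+\gamma}-1+2\gamma$. Then
\[
p(\tau)\le\max\big\{\delta/\gamma,\;e^{-\gamma^2n}\big\}.
\]
\end{theorem}

\begin{proof}
Suppose that $p(\tau)>\delta/\gamma$, and let $t\in[\tau-\gamma,\tau]$. Since $p$ is nonincreasing we have $\delta\le\gamma\,p(t)$, so Lemma~\ref{lem:recursion} gives
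\[
p\big(t-\tfrac1n\big)\ge e^{-\eps}(1+t-\gamma)\,p(t)\ge e^{-\eps}(1+\tau-2\gamma)\,p(t)=e^{\gamma}\,p(t).
\]
Apply this at $t=\tau-\frac mn$ for $m=0,1,\dots,\lfloor\gamma n\rfloor$. These are more than $\gamma n$ steps, and $p\le1$, so $e^{\gamma^2n}\,p(\tau)\le1$.
\end{proof}

It remains to apply this bound to the query that received the worst answer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu$ and an adversary. Given the transcript, let $j$ be the first index that maximizes $\abs{a_j-q_j(\mu)}$. Set $(h,a)=(q_j,a_j)$ if $a_j\ge q_j(\mu)$, and $(h,a)=(1-q_j,1-a_j)$ otherwise. Then
\begin{equation}\label{eq:split}
\max_{\ell\in[k]}\abs{a_\ell-q_\ell(\mu)}=a-h(\mu)\le\abs{a_j-q_j(S)}+\big(h(S)-h(\mu)\big).
\end{equation}
By empirical accuracy, the first term on the right exceeds $\alpha$ with probability at most $\beta$.

As $\mu$ is fixed, $h$ is a function of the transcript alone, so the map from $S$ to $h$ is $(\eps,\delta)$-differentially private. If $\eps\le\frac15$ then $e^{2\eps}-1+2\eps\le5\eps$ (by convexity, since $e^{2/5}<\frac85$), and Theorem~\ref{thm:tail} with $\gamma=\eps$ gives
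\[
\Pr\big[h(S)-h(\mu)>5\eps+\psi\big]\le\max\big\{\delta/\eps,\;e^{-\eps^2n}\big\}.
\]
If $\eps>\frac15$ this holds trivially, because $h(S)-h(\mu)\le1$. A union bound over the two terms in \eqref{eq:split} finishes the proof.
\end{proof}

\subsection{Application to Queries Without Answers}

On the way to their main theorem, \citet[Theorem~3.2]{KSS22} bound the largest gap between the empirical and true values of $k$ privately chosen predicates by $10\eps+2\psi$. The proof above does not need that statement, but it too follows from Theorem~\ref{thm:tail}.

\begin{corollary}\label{cor:many}
Let $0<\delta\le\eps/4$ and $n\ge\log(2k\eps/\delta)/\eps^2$, and let $\mu$ have $\psi$-Gibbs dependence. If an $(\eps,\delta)$-differentially private algorithm $\alg$ maps $S\sim\mu$ to queries $h_1,\dots,h_k:\X\to[0,1]$, then
\[
\Pr\Big[\max_{j\in[k]}\abs{h_j(S)-h_j(\mu)}\ge9\eps+\psi\Big]\le\frac\delta\eps .
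\]
\end{corollary}

Here there are no answers from which to identify the worst query. So for this corollary alone we select a query with the exponential mechanism of \citet{MT07}, as the monitor argument does, though from a single run. The details are in Appendix~\ref{apn:many}.

\appendix

\section{Proof of Corollary~\ref{cor:many}}\label{apn:many}

\begin{proof}
Let $D=\max_j\abs{h_j(S)-h_j(\mu)}$. Since $D\le1$, we may assume that $\eps\le\frac19$. Call $g(S)-g(\mu)$ the \emph{gap} of a query $g$, so that $D$ is the largest gap among the $2k$ candidates $h_1,1-h_1,\dots,h_k,1-h_k$. Let $\alg'$ run $\alg$ and output one candidate $g$, chosen with probability proportional to $\exp\big(\frac{\eps n}{2}(g(S)-g(\mu))\big)$.

We first check that $\alg'$ is $(2\eps,\delta)$-differentially private. Fix a set of queries, and let $f_x(y)$ be the probability that $g$ falls in this set when the sample is $x$ and the output of $\alg$ is $y$. Replacing $x$ by a neighbor $x'$ multiplies each weight, and hence their sum, by a factor in $[e^{-\eps/2},e^{\eps/2}]$. So $f_x\le e^\eps f_{x'}$, and by \eqref{eq:dp},
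\[
\E[f_x(\alg(x))]\le e^\eps\,\E[f_x(\alg(x'))]+\delta\le e^{2\eps}\,\E[f_{x'}(\alg(x'))]+\delta .
\]

Now apply Theorem~\ref{thm:tail} to $\alg'$ with $\gamma=\frac43\eps$. We have $\tau=e^{10\eps/3}-1+\frac83\eps\le7\eps$ (by convexity, since $e^{10/27}<\frac{40}{27}$) and $e^{-\gamma^2n}\le e^{-\eps^2n}\le\frac{\delta}{2k\eps}$. Therefore
\[
\Pr\big[g(S)-g(\mu)>7\eps+\psi\big]\le\frac{3\delta}{4\eps}.
\]
Given $S$ and $h_1,\dots,h_k$, each candidate with gap at most $D-2\eps$ is chosen with probability at most $e^{-\eps^2n}$. As $2ke^{-\eps^2n}\le\frac\delta\eps\le\frac14$, the gap of $g$ exceeds $D-2\eps$ with conditional probability at least $\frac34$. Hence $\frac34\Pr[D\ge9\eps+\psi]\le\frac{3\delta}{4\eps}$, as required.
\end{proof}

\end{document}
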